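# A Counting Proof of the Convergence of Stochastic PDMM for Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed optimisation algorithms have to cope with nodes that are idle and links that lose data. For the primal-dual method of multipliers (PDMM), Jordan, Sherson and Heusdens captured both effects in one stochastic iteration. They proved almost sure primal convergence when the cost is differentiable and strongly convex, the update patterns are i.i.d., and every variable is updated with positive probability. We give a simpler, self-contained proof of their theorem. It rests on one observation: a message that is delivered with probability $\mu$, and is then kept for $1/\mu$ iterations on average, is read once on average. The argument for synchronous PDMM therefore carries over, with no weighted norm, conditional expectation or supermartingale. For the same costs, the count also covers i.i.d. transmission delays, provided that each link delivers with positive probability and each receiver keeps the newest message it has received.

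***Index Terms***: distributed optimisation, PDMM, asynchronous algorithms, transmission loss, random delays

## 1. INTRODUCTION

Networks of sensors and other small devices are often asked to solve a joint optimisation problem without a central processor. Their nodes seldom share a clock, and their links are unreliable. A node must then compute with whatever it last heard from its neighbours, so that some messages are used many times and others never.

PDMM, proposed in [1], suits such networks because it needs only one-way transmissions. In [2] it was identified with Peaceman-Rachford splitting applied to a lifted dual problem. The resulting operator is nonexpansive but need not be averaged, so the results on randomly updated averaged operators in [3, 4, 5], applied to lossy networks in [6], do not cover it. Jordan, Sherson and Heusdens [7, Theorem 3.1] proved that stochastic PDMM nevertheless converges almost surely for differentiable, strongly convex costs. Heusdens and Zhang [8] later admitted inequality constraints and weaker conditions on the cost. Both proofs follow a device used in [3]: they weight each coordinate by the inverse of its update probability and show that the squared error in this new norm is a supermartingale.

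In this paper we prove the theorem of [7], under the same assumptions, by counting how often each message is read. Synchronous PDMM converges because the messages produced in an iteration carry less squared error than those consumed, and each message is consumed exactly once. In stochastic PDMM each message is consumed once in expectation, and this suffices.

The loss of squared error (Lemma 3.1) is known. It is the PDMM form [2] of the classical Peaceman-Rachford estimate [9], and we derive it directly from a Lagrange multiplier. The mean count is an elementary renewal fact, in the spirit of Little's law [10]. Our contribution is to use this count in place of the Lyapunov argument, which to our knowledge has not been done for PDMM. As a by-product we obtain convergence under i.i.d. delays. Related work on delays includes [11], which also reorders sums over random delays, and [12], where overwriting updates of averaged operators tolerate delays in a master-worker architecture.

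## 2. BACKGROUND

This section fixes the problem and the algorithm, largely in the notation of [7].

### 2.1. Problem Statement

Let $(\mathcal V,\mathcal E)$ be a finite undirected graph. Each edge $(i,j)$ gives two directed edges, written $i|j$ and $j|i$, and the letter $e$ ranges over all directed edges. The network has to solve

$$
\min_x\ f(x)=\sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad A_{i|j}x_i+A_{j|i}x_j=b_{i,j}\quad\forall (i,j)\in\mathcal E, \tag{1}
$$

where the $x_i$ are real vectors. We assume that the constraints are feasible and that $f$ is differentiable and $\beta$-strongly convex, with $\beta>0$. Then (1) has a unique solution $x^*$. The consensus constraints $x_i=x_j$ treated in [7] are a special case.

Define $C$, $d$ and $P$ blockwise by

$$
(Cx)_{i|j}=A_{i|j}x_i,\qquad d_{i|j}=d_{j|i}=\tfrac12 b_{i,j},\qquad (Pz)_{i|j}=z_{j|i}.
$$

Thus $P=P^T=P^{-1}$, and the constraints read $(I+P)(Cx-d)=0$. By optimality, $\nabla f(x^*)$ is orthogonal to the kernel of $(I+P)C$, so it lies in the range of $C^T(I+P)$. Hence there is a multiplier $\lambda$ with

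$$
\nabla f(x^*)=-C^T\lambda,\qquad P\lambda=\lambda. \tag{2}
$$

### 2.2. PDMM

Fix $\rho>0$. From an auxiliary vector $z=(z_e)$, PDMM computes

$$
X(z)=\arg\min_x\Big(f(x)+\langle z,Cx\rangle+\frac\rho2\|Cx-d\|^2\Big), \tag{3}
$$

$$
Tz=P\big(z+2\rho\,(CX(z)-d)\big). \tag{4}
$$

The minimiser in (3) exists and is unique by strong convexity. Node $i$ stores the entries $z_{i|j}$. From these it can compute $X(z)_i$ and the message $[Tz]_{j|i}$ for each neighbour $j$. Synchronous PDMM replaces $z$ by $Tz$ in every iteration.

We measure the error in $z$ from the point

$$
z^*=\lambda-\rho(Cx^*-d),\qquad\text{for which}\qquad Pz^*=\lambda+\rho(Cx^*-d). \tag{5}
$$

The second equality follows from $P\lambda=\lambda$ and the feasibility of $x^*$.

## 3. STOCHASTIC PDMM

We first state the random iteration and its assumptions, then prove the main theorem. The last two subsections treat variants and are not needed for that proof.

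### 3.1. Definitions

Let $U^{(k)}=(U_e^{(k)})_e$, $k\ge1$, be random vectors with entries in $\{0,1\}$.

**Definition 3.1.** *Starting from a deterministic $z^{(0)}$, **stochastic PDMM** is the iteration*

$$
x^{(k+1)}=X(z^{(k)}),\qquad
z_e^{(k+1)}=\begin{cases}[Tz^{(k)}]_e,&\text{if }U_e^{(k+1)}=1,\\ z_e^{(k)},&\text{otherwise.}\end{cases} \tag{6}
$$

The assumptions are those of [7].

**Assumption 3.1.** *The vectors $U^{(1)},U^{(2)},\dots$ are i.i.d. The entries of any one vector may be dependent.*

**Assumption 3.2.** *$\mu_e=\mathbb P\{U_e^{(1)}=1\}>0$ for every $e$.*

Each iterate takes only finitely many values, so all functions of it are integrable.

### 3.2. Convergence proof

**Lemma 3.1.** *For every $z$,*

$$
\|z-z^*\|^2-\|Tz-z^*\|^2\ \ge\ 4\rho\beta\,\|X(z)-x^*\|^2. \tag{7}
$$

*Proof.* Put $x=X(z)$, $u=z+\rho(Cx-d)-\lambda$ and $v=\rho C(x-x^*)$. By (4) and (5),

$$
z-z^*=u-v,\qquad P(Tz-z^*)=u+v.
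$$

Stationarity in (3), together with (2), gives $-C^Tu=\nabla f(x)-\nabla f(x^*)$. Since $P$ preserves norms, the left side of (7) equals

$$
-4\langle u,v\rangle=4\rho\,\langle\nabla f(x)-\nabla f(x^*),\,x-x^*\rangle\ \ge\ 4\rho\beta\|x-x^*\|^2.\qquad\square
$$

**Theorem 3.1.** *Let (1) be feasible, with $f$ differentiable and $\beta$-strongly convex, and let Assumptions 3.1 and 3.2 hold. For every $\rho>0$ and every $z^{(0)}$, stochastic PDMM satisfies $x^{(k)}\to x^*$ almost surely. Moreover,*

$$
\mathbb E\sum_{k=1}^\infty\|x^{(k)}-x^*\|^2\le\frac{c}{4\rho\beta},\qquad c=\sum_e\frac{\|z_e^{(0)}-z_e^*\|^2}{\mu_e}. \tag{8}
$$

*Proof.* Fix $e$. Call $m_0=z_e^{(0)}$ message $0$, and call $m_s=[Tz^{(s-1)}]_e$ message $s$ for $s\ge1$, whether or not it is delivered. By (6), entry $e$ always holds the last message delivered, where message $0$ counts as delivered. Let $N_s$ be the number of times $k\ge 0$ at which it holds message $s$. Grouping terms by message gives

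$$
\sum_{k=0}^{K-1}\|z_e^{(k)}-z_e^*\|^2\le\sum_{s=0}^{K}N_s\,\|m_s-z_e^*\|^2. \tag{9}
$$

Message $s\ge1$ is delivered with probability $\mu_e$. A delivered message is held until the next delivery, which takes a geometric time with mean $1/\mu_e$. Therefore

$$
\mathbb E[N_0]=\frac1{\mu_e},\qquad \mathbb E[N_s]=\mu_e\cdot\frac1{\mu_e}=1\quad(s\ge1). \tag{10}
$$

Also, $N_s$ and $m_s$ are independent, because $N_s$ depends only on the $U^{(t)}$ with $t\ge s$, and $m_s$ only on those with $t<s$. Taking expectations in (9) and summing over $e$, we get

$$
\mathbb E\sum_{k=0}^{K-1}\|z^{(k)}-z^*\|^2\le c+\mathbb E\sum_{k=0}^{K-1}\|Tz^{(k)}-z^*\|^2. \tag{11}
$$

Move the last sum to the left, apply Lemma 3.1 and let $K\to\infty$. This gives (8) by monotone convergence. The series in (8) has finite mean, so it is finite almost surely, and its terms tend to zero. $\square$

In [7] the limit is written as $X(\bar z)$ for a fixed point $\bar z$ of $T$. This is the same point, since (7) with $z=\bar z$ gives $X(\bar z)=x^*$.

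### 3.3. Averaged PDMM and Nonsmooth Costs

Inequality (11) does not use the form of $T$, so a variant of the algorithm only needs its own version of (7).

For $T_\theta=(1-\theta)I+\theta T$ with $\theta\in(0,1)$, convexity of the squared norm gives (7) with $\theta\beta$ in place of $\beta$. Theorem 3.1 thus holds for $T_\theta$ with the same substitution in (8). For averaged PDMM with costs that are merely convex, [7] appeals to [4]. We do not reprove that separate result.

Differentiability can be dropped if a multiplier is known to exist. Suppose that $f$ is closed, proper and $\beta$-strongly convex, and that $-C^T\lambda\in\partial f(x^*)$ for some feasible $x^*$ and some $\lambda=P\lambda$. The proof is then unchanged, with the subgradients $-C^T\lambda$ and $-C^T(z+\rho(Cx-d))$ in place of $\nabla f(x^*)$ and $\nabla f(x)$.

### 3.4. Asynchronous Schemes with Transmission Losses and Delays

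Let $\xi^{(k)}$ be the set of nodes that are active in iteration $k$, and let $\eta^{(k)}$ be the set of ordered pairs $(i,j)$ for which a transmission from $i$ to $j$ would succeed. The asynchronous, lossy algorithm is (6) with

$$
U_{j|i}^{(k+1)}=1\iff i\in\xi^{(k)}\ \text{and}\ (i,j)\in\eta^{(k)}.
$$

Theorem 3.1 applies if the pairs $(\xi^{(k)},\eta^{(k)})$ are i.i.d. and each of these events has positive probability. In an implementation, node $i$ evaluates $x_i^{(k+1)}$ only when it is active. A node with positive activation probability is almost surely active infinitely often, so its stored estimate converges to $x_i^*$ as well.

The count also allows messages to arrive late and out of order. Give message $s\ge1$ on edge $e$ a delay $D_e^{(s)}\in\{0,1,\dots,\infty\}$, so that it arrives at time $s+D_e^{(s)}$. Message $0$ is present from the start. Let $z_e^{(k)}$ be the highest-numbered message that has arrived by time $k$, and let $x^{(k+1)}=X(z^{(k)})$ as before. Iteration (6) is the case in which every delay is $0$ or $\infty$.

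**Corollary 3.1.** *Let (1) be feasible, with $f$ differentiable and $\beta$-strongly convex. Suppose that the vectors $D^{(s)}=(D_e^{(s)})_e$ are i.i.d. and that $\mathbb P\{D_e^{(1)}<\infty\}>0$ for every $e$. Then the delayed iteration satisfies $x^{(k)}\to x^*$ almost surely, and (8) holds with $1/\mu_e$ replaced by*

$$
\tau_e=\sum_{t=0}^\infty\ \prod_{l=0}^{t-1}\mathbb P\{D_e^{(1)}>l\}<\infty.
$$

*Proof.* See Appendix A. $\square$

The corollary needs no bound or moment condition on the delays, and no restriction on $\rho$.

## 4. EXAMPLE AND COMPARISON

A small averaging problem shows that (8) can hold with equality. Take two nodes with $f_i(x_i)=\frac12(x_i-w_i)^2$, the constraint $x_1-x_2=0$, and $\rho=\beta=1$. Writing $z=(z_{1|2},z_{2|1})$, we find

$$
X(z)=\tfrac12\,(w_1-z_{1|2},\ w_2+z_{2|1}),\qquad Tz=(-w_2,\ w_1)=z^*.
$$

Every message after the initial one is exact, and $\|X(z)-x^*\|^2=\frac14\|z-z^*\|^2$. The initial error on edge $e$ persists for $1/\mu_e$ iterations on average, so the expected total error is exactly $c/4$. The factors $1/\mu_e$, which earlier proofs introduce in advance as weights of a norm, appear here as the mean lifetimes of the initial values.

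The bound (8) itself is also obtained in the proof in [7]. The routes to it and beyond compare as follows.

| Step | Proof in [7] | Present proof |
|---|---|---|
| Reference point | Fixed point of $T$, linked to (1) by the duality and splitting theory of [2] | Explicit formula (5) |
| Loss of squared error | Quoted from [2] | Proved in Lemma 3.1 |
| Random updates | Weighted norm, filtration, and a conditional-expectation identity derived in an appendix | Each message is read once on average, (10) |
| Almost sure limit | Markov's inequality and the Borel-Cantelli lemma | A series with finite mean is finite |

The first, second and fourth rows are routine economies. The third is the substantive change. The weighted-norm identity is computed from the one-step form of (6), whereas the count needs only the mean number of readings of a message and their independence of its content. This is why it extends to delays, where $z^{(k)}$ alone is no longer the state of the system.

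## 5. CONCLUSIONS

We have given an elementary proof that stochastic PDMM converges almost surely to the solution of a feasible problem with a differentiable, strongly convex cost, when the update patterns are i.i.d. and every auxiliary variable is updated with positive probability. One application of the PDMM operator lowers the squared error of the messages by at least a fixed multiple of the squared primal error. Each new message is read once on average, so these decrements have a finite expected sum. The same argument covers i.i.d. delays when each link delivers with positive probability and receivers keep their newest message.

## Appendix A: Proof of Corollary 3.1

Fix $e$ and define $m_s$ and $N_s$ as in Theorem 3.1. Each iterate again takes finitely many values, and (9) still holds. The message $m_s$ depends only on the $D^{(t)}$ with $t<s$, and $N_s$ only on those with $t\ge s$, so the two are independent. It remains to replace (10).

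Put $q_l=\mathbb P\{D_e^{(1)}>l\}$ and $Q_t=q_0\cdots q_{t-1}$, with $Q_0=1$. The $q_l$ are nonincreasing with limit $\mathbb P\{D_e^{(1)}=\infty\}<1$, so $Q_t$ decays geometrically.

Message $s$ is held at time $s+t$ exactly when it has arrived and $D_e^{(s+l)}>t-l$ for $l=1,\dots,t$. This has probability $Q_t$ for $s=0$, and $(1-q_t)Q_t=Q_t-Q_{t+1}$ for $s\ge1$. Summing over $t\ge0$ gives

$$
\mathbb E[N_0]=\sum_{t\ge0}Q_t=\tau_e<\infty,\qquad \mathbb E[N_s]=Q_0=1\quad(s\ge1).
$$

The rest of the proof of Theorem 3.1 applies with $\tau_e$ in place of $1/\mu_e$. $\square$
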